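\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mP}{\bm{P}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mC}{\bm{C}}
\newcommand{\mPi}{\bm{\Pi}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\KL}{KL}
\newcommand{\vpara}[1]{\medskip\noindent\textbf{#1 }}

\title{An Instance-Optimal Matrix Chernoff Bound for Markov Chains, with an Application to Co-occurrence Matrices}
\author{Claude}
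\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a matrix Chernoff bound that uses the higher spectrum of a finite Markov chain as well as its spectral gap. To estimate the mean of a bounded $d\times d$ Hermitian function to accuracy $\eps$ with failure probability $\delta$, gap-based bounds ask for order $t_1\log(d/\delta)/\eps^2$ steps, where $t_1$ is the relaxation time. We show that order
$(t_1+t_2+\dots+t_{1+\lfloor\log d\rfloor}+t_1\log(1/\delta))/\eps^2$
steps suffice for every irreducible chain. Here $t_1\ge t_2\ge\cdots$ are the reciprocals of the nonzero singular values of $\mI-\mP$. For every lazy reversible chain, we also determine the best sub-Gaussian matrix tail bound that the chain satisfies, up to universal constants, and show that diagonal matrices attain it. On the two-dimensional torus, for example, the factor $\log d$ becomes $\log\log d$. As an application, we reduce the trajectory length needed to estimate co-occurrence matrices.
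\end{abstract}

\section{Introduction}

A matrix Chernoff bound controls the extreme eigenvalues of an average of random matrices. In Monte Carlo methods and graph learning, the matrices often come from a random walk $(v_1,\dots,v_k)$ on a Markov chain $\mP$, and the average is
\[
\bar f\triangleq\frac1k\sum_{j=1}^k f(v_j).
\]
Such an average converges more slowly than an average of independent scalars for two reasons. The dependence costs a factor of the relaxation time, and the dimension $d$ costs a factor of $\log d$. This paper is about how the two costs combine.

Garg et al.~\cite{garg} proved a matrix Chernoff bound for walks on expanders. Qiu et al.~\cite{qiu} extended it to regular Markov chains with stationary distribution $\pi$, initial distribution $\phi$ and spectral expansion $\lambda$. For a centered Hermitian $f$ with $\|f(v)\|_2\le1$ and $\eps\in(0,1)$, their main theorem is
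\begin{equation}\label{eq:qiu}
\PP[\lambda_{\max}(\bar f)\ge\eps]\le 4\|\phi\|_\pi\, d^2\exp\big(-\eps^2(1-\lambda)k/72\big).
\end{equation}
Neeman, Shi and Ward~\cite{nsw} lowered the power of $d$, improved the exponent, and gave a Bernstein version. Kachaiev~\cite{kachaiev} shortened the proof of their Hoeffding bound. For stationary walks, Song~\cite{song} obtained $d\exp(-\frac{1-\lambda}{1+\lambda}k\eps^2/2)$, whose exponent is sharp for the worst chain with a given $\lambda$. All of these bounds multiply the two costs: they are vacuous until $k\eps^2$ reaches order $\log d/(1-\lambda)$.

We show that the product can be replaced by a sum over the slowest modes of the chain. Let $0=\gamma_0<\gamma_1\le\dots\le\gamma_{N-1}$ be the singular values of $\mI-\mP$ on $L^2(\pi)$. Define the \emph{relaxation times} $t_i\triangleq1/\gamma_i$ for $1\le i<N$, and $t_i\triangleq0$ for $i\ge N$. Write
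\[
\Sigma_m\triangleq t_1+\dots+t_m,\qquad M\triangleq1+\lfloor\log d\rfloor .
\]
Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences.

\begin{theorem}[Matrix Chernoff Bound with Higher Relaxation Times]\label{thm:main}
Let $\mP$ be an irreducible Markov chain on $[N]$ with stationary distribution $\pi$, and let $R,V>0$. Let $f:[N]\to\mathbb{C}^{d\times d}$ be Hermitian-valued with (1) $\sum_v\pi_vf(v)=0$; (2) $\lambda_{\max}(f(v))\le R$ for all $v$; (3) $\|\sum_v\pi_vf(v)^2\|_2\le V$. For a $k$-step walk started from $\phi$ and every $\eps>0$,
\[
\PP[\lambda_{\max}(\bar f)\ge\eps]\le\|\phi\|_\pi\exp\Big(\frac{\Sigma_M}{t_1}\Big)\exp\Big(-\frac{c\,k\eps^2}{t_1(V+R\eps)}\Big).
\]
\end{theorem}

The lower tail follows by applying the theorem to $-f$. We always have $t_1\le1/(1-\lambda)$ and $\exp(\Sigma_M/t_1)\le e^M\le ed$. So the case $V=R=1$ contains \eqref{eq:qiu} and its successors for a fixed $f$, up to the constant in the exponent. The gain is that the required walk length has $\Sigma_M$ in place of $Mt_1$, and the ratio of the two can be of order $\log d$.

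For reversible chains we can identify the right quantity for each individual chain. Let $\varphi_1,\dots,\varphi_{N-1}$ be real orthonormal eigenfunctions in $L^2(\pi)$ with $(\mI-\mP)\varphi_i=\gamma_i\varphi_i$. The \emph{commute-time embedding} is $\Psi(v)\triangleq(\sqrt{t_i}\,\varphi_i(v))_i\in\R^{N-1}$. Define
\[
\Theta_m\triangleq\max_A\Big(\sum_v\pi_v\|A\Psi(v)\|_2\Big)^2,
\]
where $A$ ranges over orthogonal projections of rank at most $m$. Moving the square inside the sum gives $\Sigma_m$, so $\Theta_m\le\Sigma_m$.

\begin{theorem}[Instance-Optimal Bound for Reversible Chains]\label{thm:opt}
Let $\mP$ be irreducible and reversible.
\begin{enumerate}
\item If $f:[N]\to\mathbb{C}^{d\times d}$ is Hermitian-valued, $\sum_v\pi_vf(v)=0$, and $\|f(v)\|_2\le1$ for all $v$, then for every $\eps>0$,
\[
\PP[\lambda_{\max}(\bar f)\ge\eps]\le\|\phi\|_\pi\exp\Big(1+\frac{\Theta_M-c\,k\eps^2}{t_1}\Big).
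\]
\item Let $\mP$ also be lazy, meaning $\mP_{vv}\ge1/2$ for all $v$. Suppose $a,b>0$ are such that the stationary walk satisfies
\[
\PP[\|\bar f\|_2\ge\eps]\le\exp\big((a-k\eps^2)/b\big)
\]
for all $k$, all $\eps>0$, and all real diagonal $f$ as in Part 1. Then $b\ge t_1/8$ and $a+b\ge\Theta_M/16$.
\end{enumerate}
\end{theorem}

Thus for $\delta\le1/e$, order $(\Theta_M+t_1\log(1/\delta))/\eps^2$ stationary steps suffice. On every lazy reversible chain, any bound of the form in Part 2 requires this many, even if it is designed for that chain alone. Our improvement is in the order of the walk length. The constant $c$ is small and has not been optimized, so the bound of \cite{song} is numerically better on chains such as expanders.

The proofs do not use the multi-matrix Golden--Thompson inequality on which the earlier bounds rest. We instead bound how much a top eigenvector of $\bar f$ reveals about the position of the walk at a random time.

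\subsection{Application to Co-occurrence Matrices}

Graph embedding methods such as DeepWalk~\cite{deepwalk} count the pairs of states that appear close together in a trajectory. Consider a walk $(v_1,\dots,v_L)$ on $[n]$, a window size $1\le T<L$, and real weights with $\sum_{r=1}^T|\alpha_r|=1$. With $\mPi\triangleq\diag(\pi)$, the co-occurrence matrix and its stationary mean are
\[
\mC\triangleq\frac1{L-T}\sum_{i=1}^{L-T}\sum_{r=1}^T\frac{\alpha_r}2\big(e_{v_i}e_{v_{i+r}}^\top+e_{v_{i+r}}e_{v_i}^\top\big),\qquad
\overline{\mC}\triangleq\sum_{r=1}^T\frac{\alpha_r}2\big(\mPi\mP^r+(\mPi\mP^r)^\top\big).
\]

\begin{theorem}[Trajectory Length for Co-occurrence Matrices]\label{thm:co}
Let $\mP$ be irreducible on $[n]$, let the walk start from $\phi$, and let $\eps,\delta\in(0,1)$. With $M=1+\lfloor\log n\rfloor$, put
\[
\Lambda\triangleq TM+\Sigma_M+(T+t_1)\log(2\|\phi\|_\pi/\delta).
\]
Each of the following holds with probability at least $1-\delta$.
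\begin{enumerate}
\item $\|\mC-\overline{\mC}\|_2\le\eps$, provided $L-T\ge C\Lambda(\pi_{\max}+\eps)/\eps^2$.
\item $\|\mPi^{-1/2}(\mC-\overline{\mC})\mPi^{-1/2}\|_2\le\eps$, provided $L-T\ge C\Lambda/(\pi_{\min}\eps^2)$.
\end{enumerate}
\end{theorem}

For the first conclusion, the bound in \cite{qiu} requires order $(\tau+T)\log(n(\tau+T)\|\phi\|_\pi/\delta)/\eps^2$ steps, where $\tau$ is the $\frac18$-mixing time. Since $t_1=O(\tau)$ \cite[Theorem 1.4]{chatterjee}, our requirement is never of larger order.

\vpara{Previous work}
The singular value gap $\gamma_1$ is due to Chatterjee~\cite{chatterjee}, and Huang and Li~\cite{huangli} proved a scalar Bernstein inequality in terms of it. Peng, Xin and Zhang~\cite{peng} proved matrix bounds with the long-run variance of $f$. There $\log d$ multiplies both that variance, which can be of order $t_1$, and the mixing time. Van Werde and Sanders~\cite{vws} remove $\log d$ from the leading term under $\psi$-mixing when the summands are far from commuting. Our saving comes from the chain and holds for all $f$. Higher eigenvalues have been used for other purposes, including concentration around several sets~\cite{gozlan} and mixing from data-based initializations~\cite{klv}.

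Our proof borrows several ideas. Deriving concentration from the entropy of a conditioned law is Marton's method~\cite{marton}. Lemma~\ref{lem:smooth} is a finite-time matrix analogue of the Donsker--Varadhan relation between entropy and Dirichlet forms; see \cite{glwy}. The use of mutual information at several scales is in the spirit of \cite{aav}. The trimming conditions in Lemma~\ref{lem:trim}, and their treatment by duality and Gaussian rounding, come from robust mean estimation with independent samples~\cite{scv,dl,dkp}.

\vpara{Organization}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:chernoff} states the two main lemmas and derives Theorem~\ref{thm:main}. Section~\ref{sec:co} proves Theorem~\ref{thm:co}, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:end} lists open questions. The appendices contain the remaining proofs.

\section{Preliminaries}\label{sec:prelim}

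All chains are finite and irreducible, with at least two states. Logarithms are natural. We write $\|\cdot\|_2$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. A \emph{density matrix} is a positive semidefinite matrix of trace one.

For a positive measure $\mu$ on $[N]$ and a scalar or matrix-valued function $g$, put
\[
\mu(g)\triangleq\sum_v\mu_vg(v),\qquad |g|_\mu^2\triangleq\sum_v\mu_v\|g(v)\|_F^2 .
\]
The chain acts on functions by $(\mP g)(v)=\sum_{v'}\mP_{vv'}g(v')$, which is a contraction of $L^2(\pi)$. Operators on scalar functions act on matrix-valued functions entry by entry. The spectral expansion $\lambda$ is the norm of $\mP$ on mean-zero functions, so $\gamma_1\ge1-\lambda$.

Let $\PP_\pi$ be the law of the stationary path $x=(v_1,\dots,v_k)$, and let $\Omega$ be its support. Put $\|\phi\|_\pi\triangleq(\sum_v\phi_v^2/\pi_v)^{1/2}$. The walk started from $\phi$ has density $\phi_{v_1}/\pi_{v_1}$ with respect to $\PP_\pi$. By Cauchy--Schwarz, every event $\mathcal A$ satisfies
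\begin{equation}\label{eq:start}
\PP[\mathcal A]\le\|\phi\|_\pi\,\PP_\pi[\mathcal A]^{1/2}.
\end{equation}
The \emph{local time} of a path is $\ell_x(v)\triangleq\#\{j:v_j=v\}/(k\pi_v)$, so that $\bar f=\pi(\ell_xf)$. We write $\KL$ for relative entropy and $\MI$ for mutual information.

\section{Matrix Chernoff Bounds from Higher Relaxation Times}\label{sec:chernoff}

This section reduces Theorem~\ref{thm:main} to two lemmas about the following object.

\begin{definition}
A \emph{tilt of order $d$} consists of a probability distribution $\QQ$ on $\Omega$ and a $d\times d$ density matrix $\rho_x$ for each path $x$. We associate with it
\[
\xi(v)\triangleq\big(\E_\QQ[\ell_x(v)\rho_x]\big)^{1/2},\quad
s\triangleq(\E_\QQ\rho_x)^{1/2},\quad
D\triangleq\KL(\QQ\|\PP_\pi),\quad
J\triangleq1+D+\log d .
\]
\end{definition}

Note that $|\xi|_\pi=\|s\|_F=1$. In the application, $\QQ$ is the law of the walk conditioned on a large deviation, and $\rho_x$ projects onto a top eigenvector of $\bar f$. The goal is to show that $\xi$ is close to the constant $s$. The first lemma says that $\xi$ varies slowly along the chain.

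\begin{lemma}[Smoothness]\label{lem:smooth}
For every tilt and every integer $r\ge1$,
\[
\sum_{v,v'}\pi_v(\mP^r)_{vv'}\|\xi(v)-\xi(v')\|_F^2\le\frac{4rJ}k .
\]
\end{lemma}

Smoothness places $\xi$ near the span of the slow modes. We record this in a form that serves both theorems. Fix a measure $\mu$ with $0<\mu_v\le\pi_v$, and a real orthonormal basis $\psi_0,\dots,\psi_{N-1}$ of $L^2(\mu)$ with $\psi_0$ constant. Set $\psi_i=0$ for $i\ge N$. Let $\pr_m$ be the orthogonal projection onto $\cU_m\triangleq\operatorname{span}(\psi_0,\dots,\psi_{m-1})$.

\begin{definition}
A sequence $\theta_0\ge\theta_1\ge\dots\ge0$ is \emph{admissible} if (1) $|\xi-\pr_m\xi|_\mu^2\le\theta_mJ$ for every $m\ge1$ and every tilt of any order; (2) $|\xi-1|_\mu^2\le\theta_0J$ for every tilt of order one.
\end{definition}

Admissibility directly bounds the nonconstant part of $\xi$ by $\theta_1J$, which is the familiar product of the two costs. The next lemma turns that product into a sum.

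\begin{lemma}[Sum over Slow Modes]\label{lem:core}
If $(\theta_i)$ is admissible, then every tilt of order $d$ satisfies
\[
|\xi-s|_\mu^2\le C\Delta,\qquad\text{where }\Delta\triangleq\theta_0D+\sum_{i=0}^M\theta_i .
\]
\end{lemma}

The proof has three stages. We first treat classical information about the path, by repeatedly halving that information with Gaussian noise (Appendix~\ref{app:classical}). We deduce that, after a small part of the local time is discarded, its first two moments on $\cU_M$ are under control (Appendix~\ref{app:trim}). Discarding is needed because the slow modes have no uniform bound. Finally, two trace estimates turn these moment bounds into a bound on $\xi-s$ (Appendix~\ref{app:core}). Lemma~\ref{lem:smooth} is proved in Appendix~\ref{app:smooth}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\mu=\pi$, and let $\psi_i$ be a right singular vector of $\mI-\mP$ for $\gamma_i$. Then
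\begin{equation}\label{eq:sing}
|g-\pr_mg|_\pi\le t_m|(\mI-\mP)g|_\pi\qquad\text{for all }g\text{ and all }m\ge1.
\end{equation}
Lemma~\ref{lem:smooth} and Jensen's inequality give $|\xi-\mP^j\xi|_\pi^2\le4jJ/k$. For $1\le m<N$, put $r=\lceil t_m\rceil$ and $\zeta=\frac1r\sum_{j=0}^{r-1}\mP^j\xi$. Since $(\mI-\mP)\zeta=(\xi-\mP^r\xi)/r$ and $r-1\le t_m\le r$,
\[
|\xi-\pr_m\xi|_\pi\le|\xi-\zeta|_\pi+\frac{t_m}r|\xi-\mP^r\xi|_\pi\le4\sqrt{t_mJ/k}.
\]
For $m\ge N$ the left side is zero. For a tilt of order one we have $0\le\pi(\xi)\le1$, so
\begin{equation}\label{eq:one}
|\xi-1|_\pi^2=2(1-\pi(\xi))\le2(1-\pi(\xi)^2)=2|\xi-\pr_1\xi|_\pi^2\le32t_1(1+D)/k .
\end{equation}
Hence $\theta_0=32t_1/k$ and $\theta_m=16t_m/k$ form an admissible sequence.

Let $\mathcal A=\{\lambda_{\max}(\bar f)\ge\eps\}$. We may assume $\PP_\pi[\mathcal A]>0$. Take $\QQ=\PP_\pi[\,\cdot\mid\mathcal A]$, so that $\PP_\pi[\mathcal A]=e^{-D}$, and let $\rho_x$ be the rank-one projection onto a top eigenvector of $\bar f$. Then
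\begin{equation}\label{eq:dual}
\eps\le\E_\QQ\Tr[\rho_x\bar f]=\pi(\Tr[\xi f\xi]).
\end{equation}
Expand the right side using $\xi=s+(\xi-s)$. The constant term vanishes because $\pi(f)=0$. Also $|fs|_\pi^2=\Tr[s\,\pi(f^2)s]\le V$. Therefore
\[
\eps\le2\sqrt V\,|\xi-s|_\pi+R\,|\xi-s|_\pi^2 .
\]
One of the two terms is at least $\eps/2$. Together with Lemma~\ref{lem:core}, this gives
\[
\frac{\eps^2}{16(V+R\eps)}\le|\xi-s|_\pi^2\le\frac{C(t_1D+\Sigma_M)}k .
\]
Solving for $D$ and applying \eqref{eq:start} completes the proof.
\end{proof}

Part 1 of Theorem~\ref{thm:opt} follows from the same lemmas with an optimized measure $\mu$. Both parts are proved in Appendix~\ref{app:opt}.

\section{Convergence Rate of Co-occurrence Matrices}\label{sec:co}

We use the sliding-window chain of \cite{qiu}. Its spectral expansion can equal one, but its relaxation times are controlled by those of $\mP$. Theorem~\ref{thm:main} therefore applies to it directly.

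\begin{proof}[Proof of Theorem~\ref{thm:co}]
We construct a chain and a function, and then apply the tail bound.

\vpara{Step One}
The windows $(v_i,\dots,v_{i+T})$ form a Markov chain $\widehat\mP$ on the set of tuples $u=(u_0,\dots,u_T)$ that $\mP$ can traverse. The following is proved in Appendix~\ref{app:window}.

\begin{claim}[Properties of $\widehat\mP$]\label{claim:window}
The chain $\widehat\mP$ is irreducible, with stationary distribution $\hat\pi_u=\pi_{u_0}\mP_{u_0u_1}\cdots\mP_{u_{T-1}u_T}$. Its initial distribution satisfies $\|\hat\phi\|_{\hat\pi}=\|\phi\|_\pi$. Its relaxation times satisfy $\hat t_i\le T+t_i$ for all $i\ge1$.
\end{claim}

\vpara{Step Two}
Let $B=\diag(b_v)$ with $b_v>0$, and let $b=\max_vb_v$. Define
\[
N_r(u)=Be_{u_0}e_{u_r}^\top B,\qquad G=\sum_{r=1}^T\frac{\alpha_r}2(N_r+N_r^\top),\qquad f=G-\hat\pi(G).
\]
The average of $f$ over the $L-T$ windows is $B(\mC-\overline{\mC})B$, and $\|f(u)\|_2\le2b^2$. By convexity of the squared Euclidean norm,
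\[
G^2\preceq\sum_r\frac{|\alpha_r|}2(N_rN_r^\top+N_r^\top N_r)
\preceq b^2\sum_r\frac{|\alpha_r|}2\big(b_{u_0}^2e_{u_0}e_{u_0}^\top+b_{u_r}^2e_{u_r}e_{u_r}^\top\big).
\]
Each $u_r$ has law $\pi$ under $\hat\pi$. Hence $\hat\pi(f^2)\preceq\hat\pi(G^2)\preceq b^2\diag(\pi_vb_v^2)$.

\vpara{Step Three}
Apply Theorem~\ref{thm:main} to $f$ and $-f$, with $R=2b^2$ and $V=b^2\max_v\pi_vb_v^2$. By Claim~\ref{claim:window}, the total failure probability is at most $\delta$ once $L-T\ge C\Lambda(V+R\eps)/\eps^2$. The choices $B=\mI$ and $B=\mPi^{-1/2}$ give the two statements.
\end{proof}

\section{Examples}\label{sec:ex}

We compare three sufficient values of $k\eps^2$ for stationary reversible walks, with $\|f(v)\|_2\le1$ and constant failure probability. Gap-based bounds give $Mt_1$. The elementary estimate $\E\|\bar f\|_2^2\le\E|\ell_x-1|_\pi^2\le2\Sigma_{N-1}/k$ gives $\Sigma_{N-1}$, which does not involve $d$ but grows with the state space. Theorem~\ref{thm:main} gives $\Sigma_M$. The table lists their orders for $2\le M<N$.

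\begin{center}
\begin{tabular}{lccc}
\toprule
Chain & $Mt_1$ & $\Sigma_{N-1}$ & $\Sigma_M$\\
\midrule
Two clusters & $tM$ & $t+n$ & $t+M$\\
Torus $\mathbb{Z}_n^2$ & $n^2M$ & $n^2\log n$ & $n^2\log M$\\
Torus $\mathbb{Z}_n^r$, fixed $r\ge3$ & $n^2M$ & $n^r$ & $n^2M^{1-2/r}$\\
\bottomrule
\end{tabular}
\end{center}

\vpara{Two Clusters}
Let $t\ge2$ and take the state space $\mathbb{Z}_2\times\mathbb{Z}_n$. The chain holds with probability $1/2$, resamples both coordinates uniformly with probability $1/t$, and otherwise resamples only the second coordinate. Then $t_1=t$ and $t_i=2$ for $2\le i<2n$. For $t=M$, the walk length drops from order $\log^2d/\eps^2$ to $\log d/\eps^2$. More generally, every chain satisfies $\Sigma_M\le qt_1+Mt_{q+1}$ for each $q$, whether or not its slow modes come from clusters.

\vpara{Tori}
For the lazy simple random walk on $\mathbb{Z}_n^r$, the eigenvalues of $\mI-\mP$ are of order $\|z\|_2^2/n^2$, where $z$ ranges over the integer vectors with $-n/2<z_j\le n/2$. Hence $t_i$ is of order $n^2i^{-2/r}$, and summing gives the table.

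In these examples the last column is optimal in the sense of Theorem~\ref{thm:opt}. Each chain has a real Fourier eigenbasis bounded by $\sqrt2$. The projection $A$ onto the first $M$ coordinates then satisfies $\|A\Psi(v)\|_2^2\le2\Sigma_M$ and $\pi(\|A\Psi\|_2^2)=\Sigma_M$, so $\Theta_M\ge\Sigma_M/2$.

\section{Conclusion and Future Work}\label{sec:end}

The cost of the dimension in a Markov chain matrix Chernoff bound is at most the sum of about $\log d$ of the largest relaxation times. For lazy reversible chains, Theorem~\ref{thm:opt} determines the best sub-Gaussian bound up to constants. Three questions remain.
\begin{itemize}
\item Can a prefactor $\exp(O(\Sigma_M/t_1))$ be combined with an exponent arbitrarily close to the sharp one in \cite{song}?
\item What replaces $\Theta_M$ for nonreversible chains?
\item Our lower bound concerns inequalities that hold for all $k$ and $\eps$. What is the optimal walk length for a given chain at one fixed accuracy and confidence?
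\end{itemize}

\begin{thebibliography}{99}
\small
\bibitem{aav} A. Asadi, E. Abbe, and S. Verd\'u. Chaining mutual information and tightening generalization bounds. NeurIPS, 2018.
\bibitem{chatterjee} S. Chatterjee. Spectral gap of nonreversible Markov chains. arXiv:2310.10876.
\bibitem{ct} T. Cover and J. Thomas. \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{dl} J. Depersin and G. Lecu\'e. Robust sub-Gaussian estimation of a mean vector in nearly linear time. \emph{Ann. Statist.}, 2022.
\bibitem{dkp} I. Diakonikolas, D. Kane, and A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. NeurIPS, 2020.
\bibitem{garg} A. Garg, Y. T. Lee, Z. Song, and N. Srivastava. A matrix expander Chernoff bound. STOC, 2018.
\bibitem{gordon} Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 1985.
\bibitem{gozlan} N. Gozlan and R. Herry. Multiple sets exponential concentration and higher order eigenvalues. arXiv:1804.06133.
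\bibitem{glwy} A. Guillin, C. L\'eonard, L. Wu, and N. Yao. Transportation-information inequalities for Markov processes. \emph{Probab. Theory Related Fields}, 2009.
\bibitem{huangli} D. Huang and X. Li. Bernstein-type inequalities for Markov chains and Markov processes: a simple and robust proof. arXiv:2408.04930.
\bibitem{kachaiev} O. Kachaiev. A short operator proof of Hoeffding inequalities for Markov chains. arXiv:2609.23098.
\bibitem{klv} F. Koehler, H. Lee, and T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. Preprint, 2024.
\bibitem{lieb} E. Lieb. Convex trace functions and the Wigner--Yanase--Dyson conjecture. \emph{Adv. Math.}, 1973.
\bibitem{marton} K. Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory}, 1986.
\bibitem{nsw} J. Neeman, B. Shi, and R. Ward. Concentration inequalities for sums of Markov-dependent random matrices. \emph{Inf. Inference}, 2024.
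\bibitem{peng} Y. Peng, Y. Xin, and Z. Zhang. Matrix moment and concentration inequalities for martingales and ergodic Markov chains with applications in statistical learning. arXiv:2508.04327.
\bibitem{deepwalk} B. Perozzi, R. Al-Rfou, and S. Skiena. DeepWalk: online learning of social representations. KDD, 2014.
\bibitem{qiu} J. Qiu, C. Wang, B. Liao, R. Peng, and J. Tang. A matrix Chernoff bound for Markov chains and its application to co-occurrence matrices. NeurIPS, 2020. arXiv:2008.02464.
\bibitem{sion} M. Sion. On general minimax theorems. \emph{Pacific J. Math.}, 1958.
\bibitem{song} Song, 2026. Sharp matrix Hoeffding bound, as reported in \cite[Section 3]{kachaiev}.
\bibitem{scv} J. Steinhardt, M. Charikar, and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. ITCS, 2018.
\bibitem{szarek} S. Szarek. On the best constants in the Khinchin inequality. \emph{Studia Math.}, 1976.
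\bibitem{vws} A. Van Werde and J. Sanders. Sharp concentration for sums of matrices with Markovian dependence through universality. arXiv:2307.11632.
\end{thebibliography}

\appendix

\section{Co-occurrence Matrices: Proof of Claim~\ref{claim:window}}\label{app:window}

The first two assertions are as in \cite[Claim 1]{qiu}. From any window, the walk can reach $u_0$ and then traverse $u$, so $\widehat\mP$ is irreducible. Every window of a stationary walk has law $\hat\pi$, so $\hat\pi$ is stationary. Since $\hat\phi_u/\hat\pi_u=\phi_{u_0}/\pi_{u_0}$, the two norms agree.

Define an isometry $\iota:L^2(\pi)\to L^2(\hat\pi)$ by $(\iota h)(u)=h(u_T)$. It satisfies $\widehat\mP\iota=\iota\mP$. Let $g\in L^2(\hat\pi)$ and put $a=|(\mI-\widehat\mP)g|_{\hat\pi}$. After $T$ steps, the law of the window depends only on $u_T$. Thus $\widehat\mP^{\,T}g=\iota h$ for some $h$. Since $\widehat\mP$ is a contraction,
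\[
|g-\iota h|_{\hat\pi}\le Ta,\qquad |(\mI-\mP)h|_\pi=|\widehat\mP^{\,T}(\mI-\widehat\mP)g|_{\hat\pi}\le a .
\]
By \eqref{eq:sing}, $g$ is within distance $(T+t_i)a$ of $\iota\,\cU_i$, a space of dimension at most $i$. On the orthogonal complement of this space, $|g|_{\hat\pi}\le(T+t_i)|(\mI-\widehat\mP)g|_{\hat\pi}$. The Courant--Fischer theorem gives $\hat t_i\le T+t_i$. \qed

\section{Matrix Chernoff Bounds: Full Proofs}

\subsection{Preliminaries}

\vpara{Hellinger Distance}
For positive semidefinite $A,B$, let
\[
\Hel(A,B)\triangleq\|A^{1/2}-B^{1/2}\|_F^2=\Tr A+\Tr B-2\Tr[A^{1/2}B^{1/2}]\le\Tr A+\Tr B.
\]
Lieb's theorem~\cite{lieb} says that $\Tr[A^{1/2}B^{1/2}]$ is jointly concave, so $\Hel$ is jointly convex. If $A\succeq B$, then $A^{1/2}\succeq B^{1/2}$, and therefore
\begin{equation}\label{eq:mono}
\Hel(A,B)\le\Tr[A-B].
\end{equation}
If the range of $A$ is contained in that of $B$, then
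\begin{equation}\label{eq:klein}
\Hel(A,B)\le\Tr[A\log A-A\log B-A+B].
\end{equation}
For scalars, this follows from $\log z\le z-1$ at $z=\sqrt{B/A}$. For matrices, apply the scalar case to each pair of eigenvalues and sum, weighting each pair by the squared overlap of its eigenvectors.

\vpara{Gaussian Channels}
Suppose $Y_i=Z_i+\sqrt{n_i}\,g_i$, where the $g_i$ are independent standard Gaussians that are also independent of $(x,Z)$. Data processing and the Gaussian channel bound~\cite{ct} give
\begin{equation}\label{eq:channel}
\MI(x;Y)\le\frac12\sum_i\log\big(1+\E Z_i^2/n_i\big).
\end{equation}

\vpara{Minimax and Random Sums}
Consider a continuous function that is convex in a variable ranging over a compact convex set, and concave in a variable ranging over a convex set. The minimum over the first and the supremum over the second may be exchanged~\cite{sion}. If $\Gamma$ is a standard Gaussian matrix with $m$ rows, then $\E\|\Gamma B\|_2\le\sqrt m\|B\|_2+\|B\|_F$ for every real $B$ (the Chevet--Gordon inequality~\cite{gordon}). For independent uniform signs $z_i$, Khintchine's inequality gives $\E|\sum_iz_ia_i|\ge\|a\|_2/\sqrt2$~\cite{szarek}. A standard Gaussian has mean absolute value greater than $3/4$.

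\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

The left side is at most $2$, so assume $r<k$. Unmarked expectations in this subsection are under $\PP_\pi$. Put $F=\QQ(x)\rho_x/\PP_\pi(x)$ and $\sigma_j(v)=\E[F\mid v_j=v]$. Then $\E F=s^2$, $\xi^2=\frac1k\sum_j\sigma_j$ and $\pi(\Tr\sigma_j)=1$. Moreover,
\[
K\triangleq\E\Tr[F\log F]-\Tr[s^2\log s^2]
=D+\E_\QQ\Tr[\rho_x\log\rho_x]-\Tr[s^2\log s^2]\le D+\log d .
\]

Consider conditional expectations of $F$ along an increasing sequence of $\sigma$-fields. If $G$ and $G'$ are consecutive terms, then $G$ is an average of values of $G'$ with positive weights. So \eqref{eq:klein} applies and gives
\[
\E\Hel(G',G)\le\E\Tr[G'\log G']-\E\Tr[G\log G].
\]
Add $\E F$ at the start of the sequence and $F$ at the end. By telescoping, the increments $\E\Hel(G',G)$ sum to at most $K$.

Apply this to $G_j=\E[F\mid v_j,v_{j-r},v_{j-2r},\dots]$ in each residue class modulo $r$. We get
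\[
\sum_{j=1}^{k-r}\E\Hel(G_{j+r},G_j)\le rK .
\]
Given $(v_j,v_{j+r})$, the mean of $G_{j+r}$ is $F_j\triangleq\E[F\mid v_j,v_{j+r}]$. The mean of $G_j$ is $\sigma_j(v_j)$, because $(v_1,\dots,v_j)$ is independent of $v_{j+r}$ given $v_j$. By joint convexity,
\[
\sum_{j=1}^{k-r}\E\Hel(F_j,\sigma_j(v_j))\le rK .
\]
The reversed path is also Markov, so the same bound holds with $\sigma_{j+r}(v_{j+r})$ in place of $\sigma_j(v_j)$. Let $(U,U')$ have law $\pi_v(\mP^r)_{vv'}$. The triangle inequality for $\sqrt\Hel$ gives
\[
\sum_{j=1}^{k-r}\E\Hel(\sigma_j(U),\sigma_{j+r}(U'))\le4rK .
\]
Each of the remaining $r$ indices $j>k-r$ satisfies $\E\Hel(\sigma_j(U),\sigma_{j+r-k}(U'))\le2$. Averaging all $k$ pairs and using joint convexity again yields
\[
\E\Hel(\xi(U)^2,\xi(U')^2)\le(4rK+2r)/k\le4rJ/k .
\]
This proves the lemma. \qed

\subsection{Classical Information about the Path}\label{app:classical}

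In Appendices~\ref{app:classical}--\ref{app:core} we fix an admissible sequence and a tilt, and the path $x$ has law $\QQ$. We may assume that all $\theta_i$ are positive: add the same constant to each, and let it tend to zero at the end.

For a random vector $Y$ jointly distributed with $x$, write $\bar\ell_Y\triangleq\E[\ell_x\mid Y]$. Define
\[
\Phi(y)\triangleq\frac{(y-1)^2}{y+1},\qquad
\mathsf F(a)\triangleq\sup\big\{\E\,\mu(\Phi(\bar\ell_Y)):\MI(x;Y)\le a\big\}.
\]

\begin{lemma}\label{lem:classical}
$\mathsf F(M)\le264\,\Delta$.
\end{lemma}

\begin{proof}
Given $Y$, put $u=\bar\ell_Y^{1/2}$ and $c_i=\mu((u-1)\psi_i)$. The conditional law $\QQ_Y$ of $x$ defines a tilt of order one whose function $\xi$ is $u$. Also $\E\KL(\QQ_Y\|\PP_\pi)=D+\MI(x;Y)$. So admissibility gives
\begin{equation}\label{eq:tails}
\sum_{i\ge j}\E c_i^2\le\theta_j\big(1+D+\MI(x;Y)\big)\qquad\text{for all }j\ge0 .
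\end{equation}
Since $\Phi(y)\le2(\sqrt y-1)^2$, the case $j=0$ yields
\begin{equation}\label{eq:base}
\mathsf F(a)\le2\theta_0(1+D+a).
\end{equation}
We will show that every positive integer $m$ with $6m\ge1+D$ satisfies
\begin{equation}\label{eq:halve}
\mathsf F(6m)\le\mathsf F(3m)+\frac{16}m\sum_{i<m}(i+1)\theta_{\lfloor i/2\rfloor}+96\,m\theta_m .
\end{equation}

\vpara{Halving the Information}
Let $\MI(x;Y)\le6m$, so the right side of \eqref{eq:tails} is at most $12m\theta_j$. Put $h_i=(\sum_{j=0}^i\theta_j^{-1})^{-1}$. Keeping only the terms $j\ge\lfloor i/2\rfloor$ shows that $h_i\le2\theta_{\lfloor i/2\rfloor}/(i+1)$. Dividing \eqref{eq:tails} by $\theta_j$ and summing over $0\le j<m$ gives
\[
\sum_{i<m}\E c_i^2/h_i\le12m^2 .
\]
With fresh standard Gaussians $g_i$, define
\[
Y'=(c_i+\sqrt{n_i}\,g_i)_{0\le i<m},\qquad n_i=(i+1)^2h_i/m .
\]
For $i<m$ we have $1+\E c_i^2/n_i\le\frac{m^2}{(i+1)^2}\big(1+\frac{\E c_i^2}{mh_i}\big)$. By \eqref{eq:channel} and concavity of the logarithm,
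\[
\MI(x;Y')\le\log\frac{m^m}{m!}+\frac m2\log13\le3m .
\]
The conditional mean predicts $u$ at least as well as $1+\sum_{i<m}Y_i'\psi_i$ does. Hence
\begin{equation}\label{eq:mmse}
\E\,\mu(\operatorname{Var}(u\mid Y'))\le\sum_{i<m}n_i+12m\theta_m .
\end{equation}

\vpara{The Loss in $\Phi$}
The variables $x$ and $Y'$ are independent given $Y$, so $\bar\ell_{Y'}=\E[\bar\ell_Y\mid Y']$. Put $u'=\bar\ell_{Y'}^{1/2}$. At each state, $0\le\E[u\mid Y']\le u'$, and therefore
\[
\E[(u-u')^2\mid Y']=2u'^2-2u'\,\E[u\mid Y']\le2\operatorname{Var}(u\mid Y').
\]
Next, $\Phi(y)=y-3+4/(y+1)$, and $(\sqrt y+\sqrt z)^2\le(y+1)(z+1)$. So for $y,z\ge0$,
\[
\Phi(y)-\Phi(z)-\Phi'(z)(y-z)=\frac{4(y-z)^2}{(y+1)(z+1)^2}\le4(\sqrt y-\sqrt z)^2 .
\]
Take $y=\bar\ell_Y(v)$ and $z=\bar\ell_{Y'}(v)$. The linear term has mean zero, so
\[
\E\,\mu(\Phi(\bar\ell_Y))\le\mathsf F(3m)+8\,\E\,\mu(\operatorname{Var}(u\mid Y')).
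\]
Combining this with \eqref{eq:mmse} and the bound on $h_i$ proves \eqref{eq:halve}.

\vpara{Recursive Analysis}
Let $m_0\ge1$ be the least power of two with $6m_0\ge1+D$. Then $m_0\le1+D$, so \eqref{eq:base} gives $\mathsf F(3m_0)\le8\theta_0(1+D)$. If $m_0>M$, this proves the lemma. Otherwise, apply \eqref{eq:halve} to each power of two $m\in[m_0,M]$. The largest of these has $6m\ge M$.

For fixed $i$, the sum of $(i+1)/m$ over powers of two $m>i$ is at most $2$. So the middle terms of \eqref{eq:halve} total at most $64\sum_{i=0}^M\theta_i$. Also $m\theta_m\le2\sum_{m/2<i\le m}\theta_i$, so the last terms total at most $192\sum_{i=0}^M\theta_i$. Hence
\[
\mathsf F(M)\le8\theta_0(1+D)+256\sum_{i=0}^M\theta_i\le264\,\Delta.\qedhere
\]
\end{proof}

\subsection{Trimming the Local Time}\label{app:trim}

\begin{lemma}\label{lem:trim}
Let $\kappa=87$. There are functions $0\le\ell_x'\le\ell_x$, one for each path $x$, such that
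\begin{enumerate}
\item $\mu(\ell'_xw^2)\le\kappa|w|_\mu^2$ for all real $w\in\cU_M$;
\item $\E\,\mu(\ell_x-\ell_x')\le C\Delta$ and $\beta^2\triangleq\E\,|\pr_M(\ell_x'-1)|_\mu^2\le C\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell'_x$ minimize
\[
\mu(\ell_x-\ell')+\frac1{4\kappa}|\pr_M(\ell'-1)|_\mu^2
\]
over all $0\le\ell'\le\ell_x$ that satisfy Part 1. This set is compact and contains $0$. Call the minimum $Z_x$. By Lemma~\ref{lem:classical}, it suffices to show that $\E Z_x\le16\,\mathsf F(M)$.

\vpara{Duality}
Let $n=\dim\cU_M\le M$, and identify a real $w\in\cU_M$ with its coefficient vector in $\R^n$. For a real positive semidefinite $n\times n$ matrix $W$, put $q_W=\sum_{i,j<n}W_{ij}\psi_i\psi_j\ge0$. Then
\[
Z_x=\min_{0\le\ell'\le\ell_x}\ \sup_{w,W}\Big[\mu(\ell_x-\ell')+\mu((\ell'-1)w)-\kappa|w|_\mu^2+\mu(\ell'q_W)-\kappa\Tr W\Big].
\]
Indeed, the supremum over $w$ gives the quadratic penalty, and the supremum over $W$ enforces Part 1. Exchange the minimum and supremum, and minimize at each state separately:
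\begin{equation}\label{eq:Z}
Z_x=\sup_{w,W}\Big[\mu\big(\ell_x\min\{1,w+q_W\}\big)-\mu(w)-\kappa\big(|w|_\mu^2+\Tr W\big)\Big].
\end{equation}
The bracket tends to $-\infty$ as $(w,W)$ grows, so it has a maximizer $(w_x,W_x)$. Put $a=\E[|w_x|_\mu^2+\Tr W_x]$. If $a=0$ then $\E Z_x=0$, so assume $a>0$.

\vpara{Gaussian Rounding}
Given $x$, let $Y\in\cU_M$ be Gaussian with mean $w_x$ and covariance $W_x+w_xw_x^\top+(a/n)\mI$. Thus $Y$ is a signal of total second moment at most $2a$, plus independent noise of variance $a/n$ in each coordinate. Using \eqref{eq:channel},
\[
\E|Y|_\mu^2\le3a,\qquad\MI(x;Y)\le\frac n2\log3\le M .
\]
Let $\chi(z)=\sin z+7(1-\cos z)$. We claim that at every state $v$,
\begin{equation}\label{eq:round}
\min\{1,w_x(v)+q_{W_x}(v)\}\le\E[\chi(Y(v))\mid x].
\end{equation}
Abbreviate $w=w_x(v)$ and $q=q_{W_x}(v)$. Given $x$, the variable $Y(v)$ is Gaussian with mean $w$ and some variance $y\ge w^2+q$. The right side of \eqref{eq:round} is
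\[
e^{-y/2}\sin w+7(1-e^{-y/2}\cos w)\ge\sin w+6(1-e^{-y/2})\ge\sin w+2\min\{y,1\}.
\]
If $y\ge1$, this is at least $1$. If $y<1$, it is at least $w-w^2/2+2w^2+2q\ge w+q$. This proves \eqref{eq:round}.

We have $|\chi|\le15$, $\chi(z)\le z+4z^2$ and $\chi(z)^2\le50z^2$. For $l\ge0$, the identity $(l-1)^2=\Phi(l)(2+(l-1))$ implies $|l-1|\le\sqrt{2\Phi(l)}+\Phi(l)$. Consequently,
\[
l\,\chi(z)\le\chi(z)+\tfrac12\chi(z)^2+16\Phi(l)\le z+29z^2+16\Phi(l).
\]
Apply this with $l=\bar\ell_Y(v)$ and $z=Y(v)$. Together with \eqref{eq:round}, it gives
\begin{align*}
\E\,\mu\big(\ell_x\min\{1,w_x+q_{W_x}\}\big)
&\le\E\,\mu(\ell_x\chi(Y))=\E\,\mu(\bar\ell_Y\chi(Y))\\
&\le\E\,\mu(w_x)+87a+16\,\mathsf F(M).
\end{align*}
Substituting into \eqref{eq:Z} yields $\E Z_x\le16\,\mathsf F(M)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:core}}\label{app:core}

Every $\rho_x$ with $\QQ(x)>0$ is supported on the range of $s$. After restricting to this range, we may assume that $s$ is invertible. Define the Hermitian-valued functions
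\[
\xi'(v)=\big(\E[\ell'_x(v)\rho_x]\big)^{1/2},\qquad\eta=\xi'-s,\qquad\eta^\parallel=\pr_M\eta,\qquad\eta^\perp=\eta-\eta^\parallel .
\]
By \eqref{eq:mono} and Lemma~\ref{lem:trim},
\begin{equation}\label{eq:close}
|\xi-\xi'|_\mu^2\le\E\,\mu(\ell_x-\ell_x')\le C\Delta .
\end{equation}
Since $\log d\le M$, admissibility gives $|\xi-\pr_M\xi|_\mu^2\le\theta_M(1+D+M)\le\Delta$. Constants are fixed by $\pr_M$, so
\begin{equation}\label{eq:perp}
|\eta^\perp|_\mu\le|\xi-\pr_M\xi|_\mu+|\xi-\xi'|_\mu\le C\sqrt\Delta .
\end{equation}

It remains to bound $\eta^\parallel$. Let $X$ be any complex matrix-valued function with $\pr_MX=X$. Apply Part 1 of Lemma~\ref{lem:trim} to the real and imaginary parts of the entries of $\rho_x^{1/2}X$. This gives
\begin{equation}\label{eq:second}
|\xi'X|_\mu^2=\E\,\mu\big(\ell'_x\|\rho_x^{1/2}X\|_F^2\big)\le\kappa\,\E|\rho_x^{1/2}X|_\mu^2=\kappa|sX|_\mu^2 .
\end{equation}
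The scalar function $\Tr[\rho_xX]$ is fixed by $\pr_M$, and its modulus is at most $\|\rho_x^{1/2}X\|_F$ at each state. Also $\xi'^2-s^2=\eta\xi'+s\eta$. By Cauchy--Schwarz,
\begin{equation}\label{eq:first}
\big|\mu(\Tr[\eta\xi'X])+\mu(\Tr[s\eta^\parallel X])\big|
=\big|\E\,\mu\big((\ell_x'-1)\Tr[\rho_xX]\big)\big|\le\beta|sX|_\mu .
\end{equation}
Here we used $\mu(\Tr[s\eta^\perp X])=0$, which holds because $s$ does not depend on the state. Put $Z=s^{-1}\eta^\parallel s$. We make two choices of $X$.

\vpara{First Choice}
Take $X=s^{-1}Z$. Then $sX=Z$ and $\Tr[s\eta^\parallel X]=\Tr[Z^*Z]$. By \eqref{eq:second} and \eqref{eq:first}, $|Z|_\mu^2\le(\beta+\sqrt\kappa|\eta|_\mu)|Z|_\mu$. Hence
\begin{equation}\label{eq:conj}
|Z|_\mu\le\beta+\sqrt\kappa\,|\eta|_\mu .
\end{equation}

\vpara{Second Choice}
Take $X=\eta^\parallel s^{-1}$. Then $sX=Z^*$ and $\Tr[s\eta^\parallel X]=\|\eta^\parallel\|_F^2$. Moreover,
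\[
\Tr[\eta\xi'X]=\Tr[(\eta^\parallel\xi'\eta^\parallel)s^{-1}]+\Tr[\eta^\perp\xi'X].
\]
The first term on the right is nonnegative, being the trace of a product of two positive semidefinite matrices. Put $b=\beta+\sqrt\kappa|\eta^\perp|_\mu$. By \eqref{eq:second}, \eqref{eq:first} and then \eqref{eq:conj},
\[
|\eta^\parallel|_\mu^2\le b\,|Z|_\mu\le b\big(b+\sqrt\kappa\,|\eta^\parallel|_\mu\big).
\]
Thus $|\eta^\parallel|_\mu\le(1+\sqrt\kappa)b\le C\sqrt\Delta$. Together with \eqref{eq:close} and \eqref{eq:perp}, this gives $|\xi-s|_\mu\le C\sqrt\Delta$. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

We first choose the measure $\mu$.

\begin{claim}\label{claim:weight}
There is a function $y\ge1$ with $\pi(y)\le2$ such that, for $\mu_v=\pi_v/y(v)$, the eigenvalues $\tilde t_1\ge\tilde t_2\ge\cdots$ of $\mu(\Psi\Psi^\top)$ satisfy $\sum_{i=1}^M\tilde t_i\le8\Theta_M$. Here $\tilde t_i=0$ for $i\ge N$.
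\end{claim}

\begin{proof}
The sum equals the maximum of $\pi(\Psi^\top A\Psi/y)$ over real matrices $0\preceq A\preceq\mI$ with $\Tr A\le M$. This expression is convex in $y$ and linear in $A$, and the allowed $y$ form a compact convex set. By minimax, it suffices to find a suitable $y$ for each fixed $A$.

Put $g=(\Psi^\top A\Psi)^{1/2}$. We may assume $\pi(g)>0$. The choice $y=1+g/\pi(g)$ gives $\pi(g^2/y)\le\pi(g)^2$. To bound $\pi(g)$, let $B=\Gamma A^{1/2}$, where $\Gamma$ is standard Gaussian with $M$ rows. Since $B$ has rank at most $M$, we have $\pi(\|B\Psi\|_2)\le\|B\|_2\sqrt{\Theta_M}$. Each coordinate of $B\Psi(v)$ is a centered Gaussian with standard deviation $g(v)$, so
\[
\E\|B\Psi(v)\|_2\ge\E\|B\Psi(v)\|_1/\sqrt M\ge\tfrac34\sqrt M\,g(v).
\]
The Chevet--Gordon inequality gives $\E\|B\|_2\le2\sqrt M$. Hence $\pi(g)^2\le\frac{64}9\Theta_M\le8\Theta_M$.
\end{proof}

\vpara{Part 1}
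Take $\mu$ from Claim~\ref{claim:weight}, and let $o_1,o_2,\dots$ be orthonormal eigenvectors for $\tilde t_1,\tilde t_2,\dots$. Obtain $\psi_0,\psi_1,\dots$ by applying Gram--Schmidt in $L^2(\mu)$ to $1,o_1^\top\Psi,o_2^\top\Psi,\dots$. Every real function $g$ can be written as $\pi(g)+z^\top\Psi$, where
\[
\|z\|_2^2=\pi(g\,(\mI-\mP)g)=\frac12\sum_{v,v'}\pi_v\mP_{vv'}(g(v)-g(v'))^2 .
\]
The constant and the components of $z$ along $o_1,\dots,o_{m-1}$ contribute a function in $\cU_m$. So $|g-\pr_mg|_\mu^2\le\tilde t_m\|z\|_2^2$. Apply this to the real and imaginary parts of the entries of $\xi$. Lemma~\ref{lem:smooth} with $r=1$ gives $|\xi-\pr_m\xi|_\mu^2\le2\tilde t_mJ/k$.

Since $\mu\le\pi$, we have $\tilde t_1\le t_1$, and \eqref{eq:one} also bounds the $\mu$-norm. Thus $\theta_0=32t_1/k$ and $\theta_m=2\tilde t_m/k$ are admissible. By Lemma~\ref{lem:core},
\begin{equation}\label{eq:weighted}
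|\xi-s|_\mu^2\le C\big(\Theta_M+t_1(1+D)\big)/k .
\end{equation}

Use the tilt from \eqref{eq:dual}, and put $u(v)=\|\xi(v)\|_F=(\E_\QQ\ell_x(v))^{1/2}$. This is the function $\xi$ of the order-one tilt with the same $\QQ$, so it satisfies \eqref{eq:one}. We have $\xi^2-s^2=(\xi-s)\xi+s(\xi-s)$, $\|f\|_2\le1$ and $\|\xi-s\|_F\le u+1$. So at each state,
\[
\Tr[(\xi^2-s^2)f]\le(u+1)\|\xi-s\|_F\le2\|\xi-s\|_F+(u+1)|u-1| .
\]
Average over $\pi$ and apply Cauchy--Schwarz, using $\pi(f)=0$, $\pi(y)\le2$ and $|u+1|_\pi\le2$. By \eqref{eq:dual},
\[
\eps\le2\sqrt2\,|\xi-s|_\mu+2|u-1|_\pi .
\]
Now \eqref{eq:weighted} and \eqref{eq:one} give $k\eps^2\le C(\Theta_M+t_1(1+D))$. Solving for $D$ and applying \eqref{eq:start} proves Part 1.

\vpara{Part 2, the Bound on $a+b$}
Laziness gives $t_i\ge1$ for $1\le i<N$. By the Markov chain central limit theorem, the sums $k^{-1/2}\sum_j\varphi_i(v_j)$ converge jointly to independent centered Gaussians with variances $2t_i-1\ge t_i$. Thus $\sqrt k(\ell_x-1)$ converges in law to $G=g^\top\Psi+G'$, where $g$ is a standard Gaussian vector and $G'$ is centered and independent of $g$.

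Let $A$ attain $\Theta_M$, and now let $o_1,\dots,o_m$ be an orthonormal basis of its range, so $1\le m\le M$. For $z\in\{\pm1\}^m$, put
\[
w_z=\sum_iz_i\,o_i^\top\Psi,\qquad f_z=\tfrac12\big(\sgn w_z-\pi(\sgn w_z)\big).
\]
Let $f$ be diagonal with entries $f_z$ for $z_1=1$, padded with zeros. This is possible because $2^{m-1}\le d$. Since $f_{-z}=-f_z$, the variable $\sqrt k\|\bar f\|_2$ converges in law to $\max_z\pi(f_zG)$.

Choose $z_i=\sgn(o_i^\top g)$. These are independent uniform signs, and $\E[G\mid z]=\E|g_1|\cdot w_z$. Also $\pi(f_zw_z)=\frac12\pi(|w_z|)$, because $\pi(w_z)=0$. By Khintchine's inequality,
\[
\E\max_z\pi(f_zG)\ge\frac38\,\E\,\pi(|w_z|)\ge\frac3{8\sqrt2}\,\pi(\|A\Psi\|_2)\ge\frac14\sqrt{\Theta_M}.
\]
Integrating the assumed tail bound gives $\E[k\|\bar f\|_2^2]\le a+b$ for every $k$. Fatou's lemma and Jensen's inequality now give $a+b\ge\Theta_M/16$.

\vpara{Part 2, the Bound on $b$}
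Choose the sign of $\varphi_1$ so that $S=\{\varphi_1>0\}$ has $0<\pi(S)\le1/2$. The function $h=\max\{\varphi_1,0\}$ vanishes outside $S$ and satisfies $\mP h\ge(1-1/t_1)h$. Iterating this inequality gives
\[
\PP_\pi[v_1,\dots,v_k\in S]\ge(1-1/t_1)^{k-1}\,\pi(h)/\max h .
\]
By laziness, the same probability is at least $\pi(S)2^{-k}$. Use the first estimate if $t_1\ge2$ and the second if $t_1<2$. In both cases the probability is at least $p\,e^{-2k/t_1}$, where $p>0$ does not depend on $k$.

On this event, $f=(\bm 1_S-\pi(S))\mI$ has $\|\bar f\|_2\ge1/2$. Hence $p\,e^{-2k/t_1}\le\exp((a-k/4)/b)$ for all $k$. Letting $k\to\infty$ gives $b\ge t_1/8$. \qed

\end{document}
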